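# Inference via Approximate Inner Product Search: Tight Exponents for Fresh Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling and partition function estimation in log-linear models reduce to Maximum Inner Product Search on randomly perturbed scores. If the search has additive error $c$, the original guarantees for this reduction lose a factor $e^c$, however many searches are made. We determine the cost of removing this loss.

Suppose that the scores are accessible only through an adversarial top-$k$ search with additive error $c$, that every search uses a fresh vector of i.i.d. noise, and that the number of states is unrestricted. For fixed $c>0$ and $k$, sampling within total variation distance $\varepsilon$ takes $\Theta(\varepsilon^{-1/k})$ searches. Estimating the partition function to relative error $\varepsilon$ takes $\Theta(\varepsilon^{-2-1/k})$ searches. The lower bounds hold for all noise distributions, even adaptively chosen ones, and Gumbel noise attains them.

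The freshness assumption cannot be dropped. Queries that mix two stored Gumbel vectors reduce the costs to $O(\log^2(1/\varepsilon))$ and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, even for $k=1$.

## 1. Introduction

Log-linear models with many states are expensive to normalize and to sample. Mussmann & Ermon (2016) amortize this cost by appending columns of Gumbel noise to the feature vectors and building a Maximum Inner Product Search (MIPS) index on the result. Each query selects one column. With exact search, one query gives an exact sample, and $O(\varepsilon^{-2})$ queries estimate the partition function.

Fast search is usually approximate. For additive error $c$, their Theorems 3.3 and 3.4 bound the distortion of the estimate and of the sampling probabilities by $e^c$. These bounds do not improve with more queries. Can additional queries buy back the accuracy, and would another noise distribution do so more cheaply?

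We answer both questions for every algorithm that sees the scores only through the search and uses new i.i.d. noise in each call. For fixed $c>0$, the optimal numbers of calls are as follows.

| States returned per call | Sampling | Partition function |
|---|---|---|
| one | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-3})$ |
| a fixed number $k$ | $\Theta(\varepsilon^{-1/k})$ | $\Theta(\varepsilon^{-2-1/k})$ |

The distortion can therefore be removed, but the Monte Carlo rate is lost. With $t$ top-one searches, the best possible estimation error is of order $t^{-1/3}$. We also find the dependence on $c$. For estimation with $c\ge1$ and small $\varepsilon$, our bounds match up to an absolute constant in all three parameters.

The main work is the lower bound. We construct two models and two valid search procedures whose answers have exactly the same law, apart from a rarely occupied region at the top of the ranking. We then show that reusing noise avoids this obstruction without changing the index.

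Several earlier results are close to ours. Spring & Shrivastava (2017) observed experimentally that the Gumbel estimator deteriorates when the runner-up replaces the winner. Mussmann, Levy & Ermon (2017) defined the approximate top-$k$ guarantee used here. They obtain accurate inference from it by searching unperturbed scores, with a retrieval cost that grows as $\sqrt N$ for $N$ states. Mussmann et al. (2026) reduce the dependence on $N$ to a logarithm by using several indices.

Zharkov et al. (2026) retrieve only $O(\varepsilon^{-2})$ states from one perturbed index, and they prove retrieval lower bounds for unperturbed indices. Their theory assumes exact search, and they leave provable robustness to approximate search open. We treat that question for sampling and normalization under additive error. To our knowledge, the exponents above are new, including the case $k=1$.

## 2. Background

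### 2.1. Log-linear Models

State $i\in\{1,\dots,N\}$ has score $a_i=\theta\cdot\phi(x_i)$. The partition function and the model probabilities are
$$Z=\sum_i e^{a_i},\qquad p_i=e^{a_i}/Z .$$
Every score vector $a\in\mathbb R^N$ arises in this way.

### 2.2. Gumbel Variables and Arrival Times

Let $G_{ij}$ be independent standard Gumbel variables. The maximizer of $a_i+G_{ij}$ over $i$ has law $p$. This is the basis of perturb-and-MAP inference (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012; Balog et al., 2017).

We use the Poisson description of this fact (Maddison, 2016). The variable
$$T_{ij}=\exp(-a_i-G_{ij})$$
is exponential with rate $e^{a_i}$. Regard it as the first arrival of a Poisson process of that rate, labelled $i$. The arrivals in column $j$ then form a Poisson process of rate $Z$, with independent labels drawn from $p$.

### 2.3. Approximate MIPS

The index of Mussmann & Ermon stores the vectors $(\phi(x_i),G_{i1},G_{i2},\dots)$. The query $(\theta,e_j)$ ranks the states by $a_i+G_{ij}$. We abstract the search as follows, writing $k$ for the length of the returned list.

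**Definition 2.1.** *Given a perturbation $g\in\mathbb R^N$, a $(c,k)$-oracle returns a set $S$ of $k$ states, with their scores, such that*
$$a_i+g_i\ \ge\ a_j+g_j-c\qquad\text{for all } i\in S,\ j\notin S .$$
*It may choose arbitrarily among the valid answers.*

For $k=1$ this is the error model of Mussmann & Ermon. Throughout,
$$\gamma=e^c-1,\qquad \bar c=\min(c,1),$$
and $C$ denotes an absolute constant that may change between occurrences.

## 3. Sampling and Inference with Fresh Noise

### 3.1. Oracle Formulation

**Definition 3.1.** *A fresh-noise algorithm knows $N,c,k,\varepsilon$ and accesses $a$ only through the oracle. Before each call it chooses a probability law on $\mathbb R$, possibly using everything it has seen. A new vector $g$ is drawn with i.i.d. entries from this law. The algorithm receives all of $g$ and the oracle's answer.*

This includes Algorithms 2 and 3 of Mussmann & Ermon, which query distinct stored columns chosen without inspecting them.

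Let $t_{\rm samp}$ be the least number of calls such that, for every $N$, some fresh-noise algorithm has output law within total variation distance $\varepsilon$ of $p$. The guarantee must hold for every $a$ and every $(c,k)$-oracle. Define $t_{\rm est}$ in the same way for the requirement $P(|\hat Z-Z|\le\varepsilon Z)\ge2/3$. Our bounds are in terms of
$$Q_s=1+\gamma\,\varepsilon^{-1/k},\qquad Q_e=\varepsilon^{-2}\Big(1+\gamma\,(\bar c/\varepsilon)^{1/k}\Big).$$

### 3.2. Algorithm

An oracle can conceal an arrival at time $T$ only if $k$ other states arrive by time $e^cT$. Very early arrivals are therefore hard to conceal, and pooling columns produces such an arrival.

**Algorithm 1** Pooled MIPS-Gumbel

1. Query $(\theta,e_j)$ for $j=1,\dots,t$, obtaining sets $S_j$.
2. Find the smallest $T_{ij}$ with $i\in S_j$. Call it $\tilde T$, and call its state $\tilde I$.
3. Return $\tilde I$ as the sample and $t\tilde T$ as the estimate of $Z^{-1}$.

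### 3.3. Analysis

#### 3.3.1. Effect of Pooling

**Theorem 3.1.** *Let $\beta=\gamma/(\gamma+t)$. For every $(c,k)$-oracle, Algorithm 1 satisfies*
$$P(\tilde I=i)\ge(1-\beta^k)\,p_i\ \text{ for all } i,\qquad 1\le Z\,\mathbb E[t\tilde T]\le1+\gamma\beta^k .$$

*Proof.* Let $T^*$ be the first arrival among all columns, and let $I$ be its label. They are independent, $T^*$ is exponential with rate $tZ$, and $I\sim p$.

After $T^*$, the winning column continues as a Poisson process of rate $Z$. Read this process backwards from $e^cT^*$, continuing with independent points once $T^*$ is reached. Let $\Gamma/Z$ be the distance to the $k$-th point. Then $\Gamma$ is Gamma$(k,1)$ and independent of $(T^*,I)$.

If the oracle omits $I$ in that column, it returns $k$ states arriving in $(T^*,e^cT^*]$. In that case $\Gamma<\gamma ZT^*$ and $\tilde T\le e^cT^*-\Gamma/Z$. Thus we always have
$$T^*\le\tilde T\le T^*+(\gamma ZT^*-\Gamma)_+/Z. \tag{1}$$
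The variable $\gamma ZT^*$ is exponential with mean $\gamma/t$. It exceeds $\Gamma$ with probability $\mathbb E e^{-t\Gamma/\gamma}=\beta^k$, independently of $I$. By memorylessness, $\mathbb E(\gamma ZT^*-\Gamma)_+=\gamma\beta^k/t$. Both claims follow. □

Even for $t=k=1$, this bounds the mean by $2\cosh c-1=1+O(c^2)$ for small $c$, where the original analysis gives $e^c$.

**Theorem 3.2.** *For all $c>0$, $k\ge1$ and $0<\varepsilon\le1/2$,*
$$t_{\rm samp}\le Q_s,\qquad t_{\rm est}\le CQ_e .$$
*If $c\ge1$, then also $t_{\rm est}\le1+CQ_e/k$. All three bounds are attained with Gumbel noise.*

#### 3.3.2. Lower Bounds

**Theorem 3.3.** *There are absolute constants $C,\varepsilon_0>0$ such that, for all $c>0$, $k\ge1$ and $0<\varepsilon\le\varepsilon_0(k+c)^{-4}$,*
$$t_{\rm samp}\ge\frac{Q_s}{Ck},\qquad t_{\rm est}\ge\frac{Q_e}{Ck}.$$

Theorems 3.2 and 3.3 are proved in the appendix. For $k=1$ and $\varepsilon$ in this range they give, with absolute implied constants,
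$$t_{\rm samp}=\Theta\Big(1+\frac{e^c-1}{\varepsilon}\Big),\qquad t_{\rm est}=\Theta\Big(\frac1{\varepsilon^2}+\frac{\cosh c-1}{\varepsilon^3}\Big).$$
Top-one search with fresh noise thus retains the Monte Carlo rate exactly when $c=O(\sqrt\varepsilon)$.

For fixed $c>0$, the total number of retrieved states is $k\,t_{\rm est}=\Theta(\varepsilon^{-2-1/k})$, uniformly over the allowed $k$. (When $c<1$, use the algorithm for $c=1$.) Lists of length $\Omega(\log(1/\varepsilon))$ are therefore necessary and sufficient for a total of $O(\varepsilon^{-2})$.

To prove the lower bound we must equalize the joint law of an entire list under two models. The next lemma does this. Its bins represent consecutive ranges of perturbed scores, and property (a) will make the answer valid.

**Lemma 3.1.** *Let $\delta>0$ and suppose $\kappa=(24k^2\delta)^{1/k}\le1$. Under hypothesis $z\in\{0,1\}$, let $n_1,\dots,n_M$ be independent Poisson counts with means $\lambda^z_m$, and let $n_{M+1}=\infty$. Put $\lambda_m=\min_z\lambda_m^z$ and $\Lambda^z_m=\sum_{l\le m}\lambda_l^z$. Assume that for all $m\le M$,*
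$$\kappa k\le\lambda_m\le\frac1{4\delta},\qquad |\lambda^1_m-\lambda^0_m|\le\delta\lambda_m,\qquad |\Lambda^1_{m-1}-\Lambda^0_{m-1}|\le\delta\lambda_m. \tag{2}$$
*For each $1\le K\le k$ there are two randomized rules, one for each $z$, that select integers $0\le v_m\le n_m$ with sum $K$ and satisfy:*

*(a) if $v_m<n_m$, then $v_l=0$ for all $l\ge m+2$;*

*(b) the law of $v$ is the same under both hypotheses;*

*(c) $P(v_{M+1}>0)\le\sum_zP(\mathrm{Poi}(\Lambda_M^z)<K)$.*

*Proof.* We arrange the possible selections in a tree with root $(K,0,\dots,0)$. The parent of any other selection is obtained by moving one unit from its last nonzero coordinate to the preceding coordinate. Every node has at most two children.

Omitting trailing zeros, write a non-root node as
$$v=(u,\ j-1,\ r-j+1),$$
where $u$ has length $m-1$ and sum $|u|$, $r=K-|u|$, and $1\le j\le r$. Its parent is $(u,j,r-j)$.

The subtree rooted at $v$ consists of the selections with prefix $u$ whose $m$-th coordinate is less than $j$. Indeed, taking parents first empties all coordinates after $m+1$, and then raises coordinate $m$ one unit at a time.

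The *greedy* selection takes points from the bins in order until it has $K$. It lies in the subtree of $v$ exactly on the event
$$A_v=\{n_{<m}=u,\ n_m<j\}.$$
On the event
$$B_v=\{n_{<m}=u,\ n_m=j,\ n_{m+1}\ge r-j+1\},$$
the greedy selection is the parent of $v$, and $v$ is also a feasible selection satisfying (a).

We first bound $P_z(B_v)$ from below. The Poisson mass function gives
$$\frac{P_z(n_m=j)}{P_z(n_m=j-1)}\ge\frac{\lambda_m}{k},\qquad \frac{P_z(n_m<j)}{P_z(n_m=j-1)}\le\sum_{i<j}\Big(\frac k{\lambda_m}\Big)^i\le k\kappa^{1-j}.$$
For $1\le s\le k$ we also have $P_z(n_{m+1}\ge s)\ge\kappa^s/2$. This holds because $n_{m+1}$ dominates a $\kappa$-thinning of $\mathrm{Poi}(s)$, and $\mathrm{Poi}(s)$ has median $s$. Hence
$$P_z(B_v)\ge\frac{\lambda_m\kappa^r}{2k^2}\,P_z(A_v). \tag{3}$$

Next we compare the hypotheses. By (2), the log-likelihood ratio of $\{n_{<m}=u\}$ is at most $\delta|u|+\delta\lambda_m$ in absolute value. The function $\lambda\mapsto\log P(\mathrm{Poi}(\lambda)<j)$ is 1-Lipschitz. Therefore
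$$\Big|\log\frac{P_1(A_v)}{P_0(A_v)}\Big|\le\delta(|u|+2\lambda_m)\le1 .$$
Moreover $|u|+2\lambda_m\le3\lambda_m\kappa^{-|u|}$. This is immediate for $|u|=0$, and otherwise follows from $|u|\le k\le\lambda_m/\kappa$.

Define the deficit $f_z(v)=\max_{z'}P_{z'}(A_v)-P_z(A_v)$. Using $e^x-1\le2x$ on $[0,1]$, then $r\le k-|u|$ and (3), we get
$$f_z(v)\le6\delta\lambda_m\kappa^{-|u|}P_z(A_v)=\frac{\lambda_m\kappa^{k-|u|}}{4k^2}P_z(A_v)\le\frac12P_z(B_v).$$

Rule $z$ starts from the greedy selection. On $B_v$, it switches to the child $v$ with probability $f_z(v)/P_z(B_v)$. At most two switches are available, each with probability at most $1/2$, so they can be made mutually exclusive. Property (a) holds.

A switch to $v$ changes membership in the subtree of $v$ and in no other subtree. That subtree therefore ends with probability $\max_{z'}P_{z'}(A_v)$ under both rules. Subtree probabilities determine the law, which proves (b).

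Finally, $\{v_{M+1}>0\}$ is the disjoint union of the subtrees with $m=M$ and $j=r$. Bounding each maximum by a sum proves (c). □

## 4. Reusing Stored Noise

Theorem 3.3 relies on each noise vector being queried once. If a column is queried repeatedly with additional perturbations, its winner is eventually pushed more than $c$ ahead of every rival, and the oracle must return it. This is the isolation idea of Valiant & Vazirani (1986) and Mulmuley et al. (1987). The other stored columns can supply the perturbations.

**Theorem 4.1.** *Let $\alpha=1+1/(1+c)$ and $0<\xi\le1/2$. Submit the queries $(\theta,\ e_1+e_j/\alpha)$, for $j=2,\dots,t+1$, to any $(c,1)$-oracle. If*
$$t\ge C(1+c)e^c\log^2(1/\xi),$$
*then with probability at least $1-\xi$ one of the answers is the exact maximizer $I$ of $a_i+G_{i1}$.*

*Proof.* Condition on column 1 and write $T_i=T_{i1}$. For query $j$, put $E_i=e^{-G_{ij}}$. These are independent unit exponentials. The oracle must return $I$ if
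$$E_I(e^cT_I)^\alpha<E_iT_i^\alpha\qquad\text{for all } i\ne I .$$
This is a race between exponentials, and $I$ wins it with probability
$$\frac1{1+e^{\alpha c}R},\qquad R=\sum_{i\ne I}(T_I/T_i)^\alpha .$$
These events are conditionally independent over $j$.

To bound $R$, extend its sum to all arrivals after $T_I$. For $s=(\alpha-1)/4$, the exponential formula for Poisson processes gives
$$\mathbb E[e^{sR}\mid ZT_I=y]\le\exp\Big(y\int_1^\infty(e^{sx^{-\alpha}}-1)\,dx\Big)\le e^{y/2}.$$
Thus $\mathbb Ee^{sR}\le2$, and $R\le4(1+c)\log(4/\xi)$ except with probability $\xi/2$. Since $\alpha c\le c+1$, the stated number of queries makes the remaining failure probability at most $\xi/2$. □

Choosing the answer with the largest $a_i+G_{i1}$ recovers $I$. Taking $\xi=\varepsilon$ gives a sampler with $O((1+c)e^c\log^2(1/\varepsilon))$ calls. For estimation, apply the procedure to $n=O(\varepsilon^{-2})$ columns with $\xi=1/(10n)$, and average the winning times. This takes $O((1+c)e^c\varepsilon^{-2}\log^2(1/\varepsilon))$ calls.

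For $c\ge1$, a standard argument shows that the factor $e^c$ is needed under any choice of perturbations, as long as $a$ is seen only through the oracle. Let each score independently equal $c$ with probability $e^{-c}/2$, and $0$ otherwise. The oracle may simply maximize $g$, so a call reveals one score.

For large $N$, the rare states carry at least a third of the probability, so sampling needs $\Omega(e^c)$ calls. Raising their frequency by a factor $1+20\varepsilon$ changes $Z$ by a factor of at least $1+4\varepsilon$. It contributes only $O(\varepsilon^2e^{-c})$ relative entropy per call, so estimation needs $\Omega(e^c\varepsilon^{-2})$ calls.

## 5. Conclusion

The $e^c$ distortion in the Gumbel reduction to MIPS can be traded for additional calls. With fresh i.i.d. noise the cost is polynomial in $1/\varepsilon$, and no noise distribution improves the exponents. Reusing noise makes the overhead polylogarithmic.

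The lower bounds concern worst-case oracles, with no bound on the number of states or the range of the scores. They do not constrain methods that exploit the feature geometry or the internals of an index. A gap of at most $O(k)$ remains for sampling, and for estimation when $c<1$.

## 6. Appendix

### 6.1. Proof of Theorem 3.2

**Sampling.** By Theorem 3.1, the total variation error is at most $\beta^k\le(\gamma/t)^k$. Take $t=\lceil\gamma\varepsilon^{-1/k}\rceil$.

**Estimation for $c\le1$.** Run Algorithm 1 on $n=\lceil C\varepsilon^{-2}\rceil$ disjoint groups of $m=\lceil\gamma(4\gamma/\varepsilon)^{1/k}\rceil$ columns.

By (1), each value $Zm\tilde T$ lies between two variables that do not depend on the oracle and are independent across groups. Their means are $1$ and at most $1+\varepsilon/4$. Both are at most $e^cZmT^*$, so their second moments are at most $2e^2$.

By Chebyshev's inequality, the average of the values $Zm\tilde T$ lies in $[1-\varepsilon/8,\ 1+3\varepsilon/8]$ with probability at least $2/3$. Output the reciprocal of the average of the values $m\tilde T$. Since $\gamma\le2c$, we have $nm\le CQ_e$.

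**Estimation for $c\ge1$.** We use an order statistic, as in Bar-Yossef et al. (2002). Put
$$n=\lceil C\varepsilon^{-2}\rceil,\qquad y=ke^{-c-1}(\varepsilon/100)^{1/k},\qquad t=\lceil2n/y\rceil .$$
Query $t$ columns. For every returned state, simulate its later Poisson arrivals in that column, which is possible because its score is known. Call these arrivals, including the first, *seen*. Let $X$ be the $n$-th smallest seen arrival, and output $n/(tX)$.

Let $x_\pm=(1\pm\varepsilon/2)n/(tZ)$, so that $Zx_+\le y$. An unseen arrival before $x_+$ requires $k$ other arrivals before $e^cx_+$ in its column. By the Mecke formula, the expected number of such unseen arrivals is at most
$$tZx_+\,P(\mathrm{Poi}(e^cy)\ge k)\le2n\,(e^{c+1}y/k)^k=\varepsilon n/50 .$$
With probability at least $0.92$, there are fewer than $\varepsilon n/4$ of them.

The total numbers of arrivals before $x_\pm$ are Poisson with means $(1\pm\varepsilon/2)n$. With probability at least $0.9$, there are fewer than $n$ before $x_-$ and at least $(1+\varepsilon/4)n$ before $x_+$. On these events $x_-\le X\le x_+$, which gives relative error at most $\varepsilon$. Since $e^c\le2\gamma$, we have $t\le1+CQ_e/k$. □

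### 6.2. Proof of Theorem 3.3

We use Le Cam's two-point method. As in robust testing (Huber, 1965), each hypothesis has its own adversary.

**Step 1: parameters.** Set
$$\eta=100\varepsilon,\quad L=\varepsilon^{-1/2},\quad q=\max(3,\lceil c\rceil),\quad h=c/q,\quad b=(q-3)h .$$
Then $\bar c/3\le h\le\bar c$, $b+3h=c$, and $he^b\ge\gamma/(3e^3)$.

Let $\delta=28\eta$ for sampling and $\delta=28\eta/h$ for estimation. Until Step 8, assume $\delta\le1/(8L)$. For sampling this is automatic when $\varepsilon_0$ is small.

The bound on $\varepsilon$ gives $L\ge26k$ and $\kappa=(24k^2\delta)^{1/k}\le1$. Define
$$\tau=\frac{16\kappa k}{he^b}\le\frac{Ck\,\delta^{1/k}}{\gamma}, \tag{4}$$
and fix an integer $J$ with $(J-q)h\ge2L/\tau$.

Consider a correct algorithm making $t$ calls. We may assume $t\le e^c\varepsilon^{-3}$, since otherwise the theorem holds. As $c\le\varepsilon^{-1/4}$, this gives $2te^{-L/4}\le\varepsilon$.

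Three more parameters are chosen in order: a small $\rho>0$, a large $N$, and a large $B$. We write $o(1)$ for quantities that these choices make arbitrarily small.

**Step 2: two random models.** Let $w_0=1$. For $1\le s\le J$, let $w_s=h$ if $sh\le b$, and $w_s=he^b$ otherwise. Put $\chi_+=1$. Put $\chi_-=1$ for estimation and $\chi_-=-1$ for sampling.

Under hypothesis $z$, the states independently receive the following types.

| Type | Probability | Score |
|---|---|---|
| level $0$, sign $+$ | $\rho(1+z\eta\chi_+)/2$ | $0$ |
| level $0$, sign $-$ | $\rho(1+z\eta\chi_-)/2$ | $-h/2$ |
| level $s$, $1\le s\le J$ | $\rho w_s$ | $-sh$ |
| inactive | the remainder | $-B$ |

The levels $s\ge1$ will give the oracle near-ties under every noise law.

By the law of large numbers, $Z/(\rho N)=V_z+o(1)$ with probability $1-o(1)$, for constants $V_z$. Level $0$ contributes between $0.8$ and $1$ to $V_0$. The other levels contribute at most $2\sum_{s\ge1}he^{-sh}\le2$. Thus $0.8\le V_0\le3$.

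For estimation it follows that
$$V_1/V_0\ge1+\eta/4=1+25\varepsilon. \tag{5}$$
For sampling, $V_1-V_0=\eta(1-e^{-h/2})/2\le\eta V_0/4$. The limiting model probabilities of sign $+$ therefore differ by
$$\frac{1+\eta}{2V_1}-\frac1{2V_0}\ge\frac\eta{10}=10\varepsilon. \tag{6}$$

**Step 3: cells for an arbitrary noise vector.** Fix $g$. A *site* is a pair $(i,s)$ with $0\le s\le J$. It has position $g_i-sh$ and mass $\rho w_s$. It is *occupied* if state $i$ has level $s$. The perturbed score of its occupant is then at most the position and at least the position minus $h/2$.

Sort the sites by decreasing position, breaking ties with a fresh uniformly random order of the states. Let the *early region* $\mathcal E$ be the longest initial segment with total mass at most $L$ and level-$0$ mass at most $\tau$. Let $x$ be the position of the next site.

If adding that site would make the total mass exceed $L$, create no cells. Otherwise adding it would make the level-$0$ mass exceed $\tau$, so
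$$\rho\,\#\{i:g_i\ge x\}>\tau. \tag{7}$$
In this case put $y_l=x-b-lh$. Cell $1$ consists of the sites outside $\mathcal E$ with position at least $y_1$. For $l\ge2$, cell $l$ consists of the sites with position in $[y_l,y_{l-1})$.

Stop at the first cell that takes the total mass, including $\mathcal E$, above $L$. If that cell has mass greater than $L+1$, trim it to an initial segment with mass in $[L,L+1]$. The *window* is $\mathcal E$ together with the cells. It is an initial segment of the sites, with mass in $[L-1,2L+1]$.

We claim that the mass $\mu_l$ of every cell satisfies
$$\mu_l\ge8\kappa k,\qquad \text{level-0 mass preceding cell } l\ \le\ 2\mu_l/h. \tag{8}$$
For a trimmed cell this follows from $\mu_l\ge L$.

For any other cell, put $F=\rho\,\#\{i:g_i\ge y_l\}$. Then $F>\tau$, and $F$ bounds the level-$0$ mass preceding the cell. Call state $i$ *far* if $g_i\ge y_l+(J+1)h$. The sites of a far state at levels $1,\dots,J-q$ all precede cell $l$, and each has mass at least $\rho h$. The total mass preceding the cell is at most $L$, so
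$$\rho\,\#\{\text{far states}\}\le\frac{L}{(J-q)h}\le\frac\tau2 .$$
Every other state with $g_i\ge y_l$ has a site in cell $l$, at level $s=\lfloor(g_i-y_l)/h\rfloor\le J$. This site has mass at least $\rho h$, so $\mu_l\ge hF/2$. If $g_i\ge x$, then $sh>b$ and the site has mass $\rho he^b$. By (7), $\mu_l\ge he^b\tau/2=8\kappa k$. This proves (8).

**Step 4: the oracles.** Let $\nu^z$ be the mean measure of the occupied sites under hypothesis $z$, with signs recorded at level $0$. Then $\nu^1=(1+\eta\chi)\nu^0$, where $\chi=\chi_\pm$ at level $0$ and $\chi=0$ elsewhere.

Split each cell into two consecutive *bins*, indexed by $\sigma\in\{1,-1\}$, with measures
$$\nu^0_\sigma=\Big(\frac12+\frac{\sigma\chi}4\Big)\nu^0,\qquad \nu^1_\sigma=(1+2\sigma\eta)\,\nu^0_\sigma .$$
For each $z$, the two bin measures sum to $\nu^z$ on the cell. The normalized measure of each bin does not depend on $z$.

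The bin masses satisfy (2). To see this, consider a bin in a cell of mass $\mu$, and let $\lambda$ be the smaller of its two masses.

- We have $\kappa k\le\mu/8\le\lambda\le L+1\le1/(4\delta)$.
- The two masses of the bin differ by at most $4\eta\lambda$.
- A preceding bin in the same cell contributes at most $12\eta\lambda$ to the cumulative difference.
- Preceding cells contribute zero for sampling, because $\chi_++\chi_-=0$. For estimation they contribute at most $2\eta\mu/h\le16\eta\lambda/h$, by (8).

Oracle $z$ forms a proposal as follows. If $\mathcal E$ has at least $k$ occupied sites, it takes the first $k$. Otherwise it takes all of them, leaving $K\ge1$ places. It assigns each occupied site in a cell to bin $\sigma$ with probability $d\nu^z_\sigma/d\nu^z$. It then applies rule $z$ of Lemma 3.1 to the bin counts, and takes $v_m$ uniformly random occupants of bin $m$.

We say that *overflow* occurs if $v_{M+1}>0$, or if places remain and there are no cells. The oracle returns its proposal if there is no overflow and the proposal is valid. Otherwise it returns the exact top $k$. It is therefore always a $(c,k)$-oracle.

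Without overflow, the proposal is valid whenever $B>Jh+\max_ig_i-\min_ig_i$. Inactive states then lie below all active ones, and sites outside the window come after those inside it. By Lemma 3.1(a), a selected site is at most one cell later than an omitted occupied site. Two consecutive cells span at most $b+2h$. An omitted perturbed score thus exceeds a selected one by at most $b+2h+h/2\le c$.

**Step 5: an ideal experiment.** In each call, replace the occupants of the window by a new Poisson process with mean measure $\nu^z$, and return the proposal. Stop if overflow occurs. The *transcript* contains the algorithm's coins, the noise vectors, the tie-breaking orders, the answers, and all occupants of the early regions.

Lemma 3.1(c), averaged over the number of early occupants, bounds the probability of overflow in one call by
$$2P(\mathrm{Poi}(L/2)<k)\le e^{-L/4}.$$
The same bound holds directly when there are no cells.

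The real and ideal experiments can be coupled, including the occupants of all windows, to agree except with probability
$$te^{-L/4}+o(1). \tag{9}$$
Apart from overflow, there are three sources of disagreement.

1. A window involves at most $(2L+1)/(\rho h)$ states. Given the past, this set of states has a permutation-invariant law, because $g$ is fresh and i.i.d. It therefore avoids the states of all earlier windows with probability $1-O(1/N)$. On that event, its types are independent draws from the prior. This is the only use of freshness.
2. Each state occupies a site of the window with probability $O(\rho)$, and these probabilities sum to $O(L)$. Poisson approximation costs at most the sum of their squares, which is $o(1)$.
3. The ideal experiment does not depend on $B$, and its $t$ noise vectors have finite ranges. The condition on $B$ in Step 4 thus holds with probability $1-o(1)$.

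We also need that the algorithm cannot guess an active state that is absent from the transcript. A state outside all windows is active with probability $O(\rho)$. Inside the windows, condition on the transcript, the bin counts and the selections. The undisclosed occupants are then independent draws from the normalized bin measures. Each such measure gives any one state probability $O(\rho)$, since bins have mass at least $\kappa k$. The expected number of occupants is $O(tL)$, so a guess succeeds with probability $o(1)$.

**Step 6: information in the transcript.** In the ideal experiment, condition on the past, the current noise and order, and the early occupants. By Lemma 3.1(b), the law of $v$ does not depend on $z$. Given $v$, the selected points are independent draws from the normalized bin measures, which do not depend on $z$ either.

Only the Poisson process on $\mathcal E$ therefore has a conditional law depending on $z$. Its two mean measures differ by factors $1\pm\eta$ on a set of mass at most $\tau$. The two processes have relative entropy at most $\tau\eta^2$ and total variation distance at most $\tau\eta$. The chain rule and a sequential coupling give, for the ideal transcript laws $\mathsf P_z$,
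$$\mathrm{KL}(\mathsf P_1\,\|\,\mathsf P_0)\le t\tau\eta^2,\qquad \mathrm{TV}(\mathsf P_1,\mathsf P_0)\le t\tau\eta. \tag{10}$$

**Step 7: the two tasks.** By (5), a correct estimator identifies $z$ with probability at least $2/3-o(1)$ under either hypothesis. By (9),
$$\mathrm{TV}(\mathsf P_1,\mathsf P_0)\ge1/3-\varepsilon-o(1)\ge1/4 .$$
Pinsker's inequality, (10) and (4) now give
$$t\ge\frac1{8\tau\eta^2}\ge\frac{\gamma\,(\bar c/\varepsilon)^{1/k}}{Ck\,\varepsilon^2}. \tag{11}$$

By (6), the probability that a correct sampler outputs a state of sign $+$ differs between the hypotheses by at least $8\varepsilon-o(1)$. By the last paragraph of Step 5, the transcript determines this event up to probability $o(1)$. Hence (9) and (10) give $8\varepsilon\le t\tau\eta+\varepsilon+o(1)$, and so
$$t\ge\frac1{C\tau}\ge\frac{\gamma\,\varepsilon^{-1/k}}{Ck}.$$
A sampler also needs at least one call. This proves the sampling bound.

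**Step 8: the remaining estimation term.** We show that $t_{\rm est}\ge1/(Ck\varepsilon^2)$, with no assumption on $\delta$. Use the estimation models with level $0$ as the only active level, so that $V_1/V_0=1+\eta$. Take an initial segment with mass in $[L,L+1]$ as the window, and propose its first $k$ occupants. Step 5 still gives (9).

Parametrize the window by cumulative mass. An ideal answer is then determined by the first $k$ arrivals of a Poisson process of rate $1+z\eta$, together with independent fair signs. Each call contributes relative entropy at most $k\eta^2$. The argument of Step 7 gives $t\ge1/(8k\eta^2)$.

If $\delta\le1/(8L)$, this bound and (11) give $t_{\rm est}\ge Q_e/(Ck)$. Otherwise $h\le C\sqrt\varepsilon$, and hence $c\le C\sqrt\varepsilon$. In that case
$$\gamma(\bar c/\varepsilon)^{1/k}\le2c\max(1,c/\varepsilon)\le C,$$
so $Q_e\le C\varepsilon^{-2}$ and the bound of this step suffices. □
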